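# A THINNING PROOF OF CONJUGACY FOR COUNTING PROCESSES WITH LÉVY PRIORS

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the theorem of Kim (1999) that Lévy process priors are conjugate for Aalen's multiplicative intensity model, including the formula for the posterior. The assumptions are Kim's. The prior is a pure jump process with jumps in $[0,1]$, finite mean, finitely many fixed discontinuities and a compensator that is otherwise absolutely continuous in time. The at-risk process takes values in $[0,1]$ and is predictable from the observations. We construct the model so that all but finitely many jumps of the prior are independent of the data, and read off the posterior of the remaining jumps from one product formula. Priors with finitely and infinitely many jumps are treated together, without approximation, Palm calculus or a change of measure. Kim's results for several samples and for multivariate processes follow.

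*AMS 2020 subject classifications.* Primary 62C10; secondary 60G55.

*Key words and phrases.* Conjugate prior, multiplicative intensity model, Lévy process, Poisson process, thinning.

**1. Introduction.** A counting process $N(t)$ records how many events have occurred by time $t$. It follows the multiplicative intensity model of Aalen (1978) if

$$N(t)-\int_0^t Y(s)\,dA(s)$$

is a martingale, where the nondecreasing function $A$ is unknown and the predictable process $Y$ measures exposure to risk. The model owes much of its range to the fact that $Y$ may depend on the past of $N$. A subject leaves the risk set at death, a counter is locked after registering a signal, and a Markov chain can only leave the state it occupies.

Following work of Doksum (1974) and Hjort (1990) on survival data, Kim (1999) found the posterior distribution of $A$ for every predictable $Y$ with values in $[0,1]$ and every Lévy prior in the class described in Section 2. The Lévy measure is multiplied by $1-Y(t)x$, where $x$ is the jump size, and a fixed jump appears at each observed event. Kim first treats compound Poisson priors, by computing the joint law, the marginal law of $N$ and the proposed posterior and checking that they agree. A general prior is then truncated. Passing to the limit takes a weak convergence theorem for counting processes and further estimates for the conditional laws.

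Shorter derivations have since been given in special cases and related models. James (2005) developed a Poisson calculus based on an exponential change of measure and a Palm disintegration. He applied it to samples from neutral to the right priors [James (2006)] and to latent feature models, which include the case $Y\equiv1$ [James (2014)]. Those two tools could also be adapted to a predictable $Y$. A more elementary argument is that of Broderick, Wilson and Jordan (2018, Theorem 3.1), who use Poisson marking to separate the jumps that are observed from those that are not. It requires the observations at different jumps to be independent given $A$, which fails in general when $Y$ depends on $N$.

We prove the full theorem with tools as elementary as those of the marking argument. A jump of size $x$ at time $t$ produces an event with probability $Y(t)x$, and we make this decision in two stages. The jump becomes a *candidate* with probability $x$, and a candidate is *accepted* with probability $Y(t)$. The first stage may involve infinitely many jumps, but it does not involve $Y$. The second involves $Y$, but only finitely many jumps. A jump goes unobserved if it fails at either stage, and Kim's factor arises as

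$$(1-x)+x\,(1-Y(t))=1-Y(t)x. \tag{1.1}$$

Thus Kim's limit argument is replaced by an independence statement, and his compound Poisson calculation by the single formula (3.5). Neither of James's tools is used, and no Laplace functional or marginal distribution has to be evaluated.

Each stage has a history. The first is the marking used by Broderick, Wilson and Jordan (2018), and it also underlies the size-biased construction of the beta process in Thibaux and Jordan (2007). The second is the thinning algorithm of Lewis and Shedler (1979) and Ogata (1981). That the points rejected from a finite Poisson process are conditionally Poisson has been used for data augmentation by Rao and Teh (2011) for renewal processes and by Rao, Adams and Dunson (2017) for Matérn processes; see also Alie, Stephens and Schmidt (2022). Our contribution is the observation that the two stages together prove Kim's theorem.

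Section 2 describes the priors and states three basic facts about Poisson processes. Section 3 proves the theorem and extends it to several samples and multivariate processes. Section 4 gives two examples. The classical likelihood of $N$ for a fixed $A$ is derived in the Appendix. We work on the time interval $[0,1]$; any bounded interval reduces to this one by rescaling.

**2. Lévy processes and Poisson processes.** Let $\mathbf U\subset(0,1]$ be finite, and for $u\in\mathbf U$ let $H_u$ be a probability measure on $[0,1]$. Let $F_t$, $0<t\le1$, be a measurable family of measures on $(0,1]$ such that $\int x\,F_t(dx)$ is finite for each $t$ and integrable in $t$. Put

$$\nu_c(dt,dx)=F_t(dx)\,dt .$$

The total mass of $\nu_c$ may be infinite. A *Lévy process with compensator*

$$\nu([0,t]\times D)=\int_0^tF_s(D)\,ds+\sum_{u\in\mathbf U,\ u\le t}H_u(D) \tag{2.1}$$

is a process of the form

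$$A(t)=\sum_{(s,x)\in\Pi,\ s\le t}x+\sum_{u\in\mathbf U,\ u\le t}\xi_u, \tag{2.2}$$

where $\Pi$ is a Poisson process on $(0,1]\times(0,1]$ with intensity $\nu_c$, each $\xi_u$ has law $H_u$, and all of these are independent. This is the class of priors in Kim (1999, Section 2). We have omitted any mass of $F_t$ at $x=0$, since it contributes nothing to $A$. Almost surely the points of $\Pi$ have distinct times, none of them in $\mathbf U$. Hence $A$ determines $\Pi$ and $\xi=(\xi_u)$. We write $\Delta A(t)=A(t)-A(t-)$.

We use the following facts about Poisson processes [Kingman (1993), Chapters 2 and 5]. All intensities below are $\sigma$-finite and give no mass to any single time.

(P1) If each point $z$ of a Poisson process with intensity $m$ is selected independently with probability $q(z)$, then the selected and unselected points form independent Poisson processes with intensities $qm$ and $(1-q)m$.

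(P2) The union of two independent Poisson processes is a Poisson process, and the intensities add.

(P3) If $m$ has finite total mass $|m|$, the points of a Poisson process with intensity $m$, listed in increasing order of time, have the law

$$e^{-|m|}\,m(dz_1)\cdots m(dz_b),\qquad b=0,1,2,\dots. \tag{2.3}$$

The last fact restates that the number of points is Poisson with mean $|m|$ and that, given this number, the points are i.i.d. with law $m/|m|$. Ordering them cancels the factor $1/b!$.

**3. Posterior distribution.** We identify a counting process $N$ with its finite set of jump times $S\subset(0,1]$. The model is that, given $A$,

$$N(t)-\int_0^tY(s)\,dA(s) \tag{3.1}$$

is a martingale for the filtration generated by $N$. As in Kim (1999, Section 3), $Y$ is a predictable functional of $N$ with values in $[0,1]$. That is, $Y(t)=Y_S(t)$, where $Y_B(t)\in[0,1]$ is a given measurable function of $t$ and the finite set $B$, and depends on $B$ only through $B\cap[0,t)$. Put

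$$p_B(t,x)=\begin{cases}Y_B(t)\,x,&t\in B,\\ 1-Y_B(t)\,x,&t\notin B.\end{cases}$$

Given $A$, the set $S$ consists of jump times of $A$, and its law is the usual product likelihood

$$\Pr\{S=B\mid A\}=\prod_t p_B(t,\Delta A(t)). \tag{3.2}$$

This formula does not involve the prior, and it is also Kim's starting point. A proof is included in the Appendix.

The following is the content of Theorems 3.1 and 3.2 of Kim (1999).

THEOREM 3.1. *Let $A$ be a Lévy process with compensator* (2.1), *of finite or infinite mass, and let $N$ follow the model* (3.1). *Then almost surely the posterior law of $A$ given $N$ is that of a Lévy process with compensator*

$$\nu^p([0,t]\times D)=\int_0^t\!\int_D(1-Y(s)x)\,F_s(dx)\,ds+\sum_{s\in S\cup\mathbf U,\ s\le t}H^p_s(D), \tag{3.3}$$

*where $H_s^p$ is the probability measure*

$$H^p_s(dx)\propto\begin{cases}Y(s)\,x\,F_s(dx),&s\in S\setminus\mathbf U,\\ Y(s)\,x\,H_s(dx),&s\in S\cap\mathbf U,\\ (1-Y(s)x)\,H_s(dx),&s\in\mathbf U\setminus S.\end{cases} \tag{3.4}$$

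*The normalizing constants in* (3.4) *are almost surely positive and finite.*

PROOF. The posterior depends only on the joint law of $(A,N)$, so we may construct the pair as we like.

*Step 1: construction.* Take $A$ as in (2.2), and declare each point $(t,x)$ of $\Pi$ a candidate, independently, with probability $x$. By (P1), the candidates form a Poisson process with the finite intensity

$$m(dt,dx)=x\,F_t(dx)\,dt,$$

and the other points form an independent Poisson process $\Pi_0$ with intensity $(1-x)\nu_c$.

Now visit the finitely many candidate times and points of $\mathbf U$ in increasing order. Using a fresh uniform variable each time, accept a candidate at time $t$ with probability $Y(t)$, and accept $u\in\mathbf U$ with probability $Y(u)\xi_u$. Here $Y$ is computed from the times accepted earlier. Let $S$ be the set of accepted times.

Fix $A$ and a finite set $B$. By induction over the visited times, the procedure yields $B$ if and only if the same random draws yield $B$ when the nonrandom function $Y_B$ is used in place of $Y$. With $Y_B$, the two stages together accept the jump times of $A$ independently, with probabilities $Y_B(t)\Delta A(t)$. Hence (3.2) holds, and $(A,S)$ has the required law.

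*Step 2: the finite part.* In increasing order of time, let $(s_1,x_1),\dots,(s_a,x_a)$ be the accepted candidates, and let $R=\{(r_1,z_1),\dots,(r_b,z_b)\}$ be the rejected ones. Let $K=S\cap\mathbf U$, so that $S=K\cup\{s_1,\dots,s_a\}$. For $a,b\ge0$ and $K\subset\mathbf U$, the joint law of these variables and $\xi$ is

$$e^{-|m|}\,\prod_{i=1}^a Y_S(s_i)\,x_i\,F_{s_i}(dx_i)\,ds_i\;\times\;\prod_{i=1}^b(1-Y_S(r_i))\,m(dr_i,dz_i)\;\times\;\prod_{u\in\mathbf U}p_S(u,\xi_u)\,H_u(d\xi_u). \tag{3.5}$$

Indeed, this is the law (2.3) of the $a+b$ candidates, times the law of $\xi$, times the probability of the decisions taken. There is no combinatorial factor, because two time-ordered lists merge in exactly one way.

Fix $S$, that is, fix $K$, $a$ and $s_1,\dots,s_a$. Then $Y_S$ is a fixed function, and (3.5) without $ds_1\cdots ds_a$ is a product of finite measures: one for each $x_i$, one for each $\xi_u$ and one for the list $R$, of any length $b$. By Fubini's theorem, its total mass is the density of $S$, which is positive almost surely, and normalizing it gives the conditional law given $S$. So, given $S$, the $x_i$, the $\xi_u$ and $R$ are independent. The $x_i$ and $\xi_u$ have the laws (3.4). By (P3), $R$ is a Poisson process with intensity $(1-Y)m=x(1-Y)\nu_c$.

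*Step 3: the remaining jumps.* The process $\Pi_0$ is independent of all the variables in Step 2. By (P2) and (1.1), given $S$ the union $\Pi_0\cup R$ is a Poisson process with intensity

$$(1-x)\,\nu_c+x(1-Y)\,\nu_c=(1-Yx)\,\nu_c,$$

independent of the $x_i$ and $\xi_u$. The jumps of $A$ at the times in $S\cup\mathbf U$ are the $x_i$ and $\xi_u$, and its other jumps are the points of $\Pi_0\cup R$. This is the representation (2.2) for the compensator (3.3). □

REMARK. The only integrability used is that of $x$, which makes the number of candidates finite. Whether $\Pi_0$ is finite or infinite plays no role. No continuity in $t$ is required of $F_t$ or $Y$, and jumps of size 1 need no separate treatment.

We turn to several samples and multivariate processes. Let $A_1,\dots,A_k$ be independent Lévy processes as in Section 2, with ingredients $F^j_t$, $\mathbf U_j$ and $H^j_u$. Given these processes, let $\mathbf N_i=(N_{i1},\dots,N_{ik})$, $i=1,\dots,n$, be independent $k$-variate counting processes. Suppose that

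$$N_{ij}(t)-\int_0^tY_{ij}(s)\,dA_j(s)$$

is a martingale for the filtration generated by $\mathbf N_i$, where $Y_{ij}$ is a predictable functional of $\mathbf N_i$ with values in $[0,1]$. Let $S_j$ be the set of jump times of $\sum_iN_{ij}$, and put, with $0^0=1$,

$$L_j(t,x)=\prod_{i=1}^n\bigl(Y_{ij}(t)x\bigr)^{\Delta N_{ij}(t)}\bigl(1-Y_{ij}(t)x\bigr)^{1-\Delta N_{ij}(t)}.$$

The next result contains Theorems 3.3 and 3.4 of Kim (1999), in which the sets $\mathbf U_j$ are empty.

THEOREM 3.2. *In this model, suppose that $\mathbf U_1,\dots,\mathbf U_k$ are pairwise disjoint. Then almost surely, given $\mathbf N_1,\dots,\mathbf N_n$, the processes $A_1,\dots,A_k$ are independent Lévy processes with compensators*

$$\nu_j^p([0,t]\times D)=\int_0^t\!\int_D\prod_{i=1}^n(1-Y_{ij}(s)x)\,F^j_s(dx)\,ds+\sum_{s\in S_j\cup\mathbf U_j,\ s\le t}H^{j,p}_s(D).$$

*Here $H_s^{j,p}$ is the probability measure proportional to $L_j(s,x)H^j_s(dx)$ if $s\in\mathbf U_j$, and to $L_j(s,x)F^j_s(dx)$ otherwise.*

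PROOF. First let $n=1$. Give the label $j$ to the jumps of $A_j$ and to the points of $\mathbf U_j$. The labelled Poisson points $(t,j,x)$ form one Poisson process, with intensity $F^j_t(dx)\,dt$ on label $j$. Almost surely no time carries two labels, so each jump time $t$ has a well-defined label $j(t)$.

Fix $A_1,\dots,A_k$. By the first paragraph of the proof in the Appendix, $N_{1j}$ jumps only at jump times of $A_j$. Hence $\mathbf N_1$ is determined by the counting process $\sum_jN_{1j}$, whose cumulative intensity is $\int Y_{1,j(t)}(t)\,d(\sum_jA_j)(t)$. Applying (3.2) to this sum shows that $\mathbf N_1$ has the likelihood (3.2) with times $t$ replaced by labelled times $(t,j)$.

Steps 1–3 therefore apply with $(t,j)$ in place of $t$, with $Y_{1j}(t)$ in place of $Y(t)$, and with $dt$ replaced by its product with counting measure on the labels. They give the stated compensators. The $A_j$ are independent a posteriori because the restrictions of a Poisson process to different labels are independent.

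The new sets of fixed discontinuities $S_j\cup\mathbf U_j$ are again pairwise disjoint, since all times in the $j$th set carry the label $j$. So the posterior satisfies the hypotheses made on the prior. As the $\mathbf N_i$ are conditionally independent, we may condition on them one at a time. The $i$th update contributes the $i$th factor of $L_j$, and the result follows by induction on $n$. □

**4. Examples.** In both examples $k=1$, $\mathbf U=\varnothing$ and the prior is the beta process of Hjort (1990),

$$F_t(dx)=\lambda(t)\,c(t)\,x^{-1}(1-x)^{c(t)-1}\,dx,$$

where $c$ and $\lambda$ are positive measurable functions and $\lambda$ is integrable.

EXAMPLE 1. *Indicator at-risk processes.* Suppose that each $Y_i$ takes only the values 0 and 1. This covers right-censored survival data: conditionally on censoring times $C_i$ that are independent of $A$ and the survival times, $Y_i(t)=I(t\le C_i,\ N_i(t-)=0)$. Write $Y_\bullet=\sum_iY_i$ and $N_\bullet=\sum_iN_i$. By Theorem 3.2, the measure $F_t(dx)$ is multiplied by $(1-x)^{Y_\bullet(t)}$. The jump at an event time $s$ has the beta distribution with parameters $\Delta N_\bullet(s)$ and $c(s)+Y_\bullet(s)-\Delta N_\bullet(s)$. We recover the estimator of Hjort (1990) and Kim (1999),

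$$\mathrm E[A(t)\mid N_1,\dots,N_n]=\int_0^t\frac{c(s)\lambda(s)\,ds+dN_\bullet(s)}{c(s)+Y_\bullet(s)}.$$

EXAMPLE 2. *Counter model.* Suppose that a single counter is locked for a time $d>0$ after each registration, so that $Y(t)=I(S\cap[t-d,t)=\varnothing)$. The candidate times form a Poisson process with rate $\lambda$, and the rejected candidates are those that arrive while the counter is locked. The accepted times are more than $d$ apart, so they do not form a Poisson process. They are also not independent of the rejected times, since there is no rejection without an earlier acceptance. Independent marking alone therefore does not cover this model. Formula (3.5) shows that the rejected times are nevertheless Poisson *given* $N$, with rate $\lambda$ on the locked periods and rate 0 elsewhere.

## APPENDIX

**A.1. Proof of (3.2).** The formula is classical; see Jacod (1975) and Gill and Johansen (1990). Fix a nondecreasing pure jump function $A$ with jumps at most 1, and let $J$ be its countable set of jump times. The martingale property (3.1) gives

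$$\mathrm E\int_0^1Z\,dN=\mathrm E\int_0^1ZY\,dA \tag{A.1}$$

for every bounded predictable $Z$. Taking for $Z$ the indicator of the complement of $J$ shows that $S\subset J$ almost surely. In particular, both sides of (3.2) vanish unless $B\subset J$.

Let $B\subset J$ be finite. Let $T$ be the first time that belongs to exactly one of $S$ and $B$, with $T=\infty$ if $S=B$. The event $\{T\ge t\}$ is determined strictly before $t$, and on it $Y(t)=Y_B(t)$. So (A.1), with $Z(s)=I(s=t,\ T\ge t)$, gives

$$\Pr\{T\ge t,\ t\in S\}=Y_B(t)\,\Delta A(t)\,\Pr\{T\ge t\}.$$

Thus $\Pr\{T=t\}=h(t)\Pr\{T\ge t\}$, where $h(t)=1-p_B(t,\Delta A(t))$ and $\sum_th(t)\le A(1)+|B|<\infty$. Since $T\in J\cup\{\infty\}$, the function $G(t)=\Pr\{T>t\}$ solves

$$G(t)=1-\sum_{s\le t}h(s)\,G(s-).$$

The product $\prod_{s\le t}(1-h(s))$ solves the same equation, by telescoping for finite sums and dominated convergence in general. Iterating the equation $q$ times bounds the difference of these two solutions by $(\sum_th(t))^q/q!$, which tends to 0. Hence

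$$\Pr\{S=B\}=G(1)=\prod_tp_B(t,\Delta A(t)). \qquad\square$$

## REFERENCES

AALEN, O. O. (1978). Nonparametric inference for a family of counting processes. *Ann. Statist.* **6** 701–726.

ALIE, R., STEPHENS, D. A. and SCHMIDT, A. M. (2022). On data augmentation in point process models based on thinning procedures. arXiv:2203.06743.

BRODERICK, T., WILSON, A. C. and JORDAN, M. I. (2018). Posteriors, conjugacy, and exponential families for completely random measures. *Bernoulli* **24** 3181–3221.

DOKSUM, K. A. (1974). Tailfree and neutral random probabilities and their posterior distributions. *Ann. Probab.* **2** 183–201.

GILL, R. D. and JOHANSEN, S. (1990). A survey of product-integration with a view toward application in survival analysis. *Ann. Statist.* **18** 1501–1555.

HJORT, N. L. (1990). Nonparametric Bayes estimators based on beta processes in models for life history data. *Ann. Statist.* **18** 1259–1294.

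JACOD, J. (1975). Multivariate point processes: predictable projection, Radon–Nikodym derivatives, representation of martingales. *Z. Wahrsch. Verw. Gebiete* **31** 235–253.

JAMES, L. F. (2005). Bayesian Poisson process partition calculus with an application to Bayesian Lévy moving averages. *Ann. Statist.* **33** 1771–1799.

JAMES, L. F. (2006). Poisson calculus for spatial neutral to the right processes. *Ann. Statist.* **34** 416–440.

JAMES, L. F. (2014). Poisson latent feature calculus for generalized Indian buffet processes. arXiv:1411.2936.

KIM, Y. (1999). Nonparametric Bayesian estimators for counting processes. *Ann. Statist.* **27** 562–588.

KINGMAN, J. F. C. (1993). *Poisson Processes*. Oxford Univ. Press.

LEWIS, P. A. W. and SHEDLER, G. S. (1979). Simulation of nonhomogeneous Poisson processes by thinning. *Naval Res. Logist. Quart.* **26** 403–413.

OGATA, Y. (1981). On Lewis' simulation method for point processes. *IEEE Trans. Inform. Theory* **27** 23–31.

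RAO, V., ADAMS, R. P. and DUNSON, D. B. (2017). Bayesian inference for Matérn repulsive processes. *J. Roy. Statist. Soc. Ser. B* **79** 877–897.

RAO, V. and TEH, Y. W. (2011). Gaussian process modulated renewal processes. In *Advances in Neural Information Processing Systems* **24**.

THIBAUX, R. and JORDAN, M. I. (2007). Hierarchical beta processes and the Indian buffet process. In *Proceedings of the Eleventh International Conference on Artificial Intelligence and Statistics* 564–571.
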